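# Pointwise adaptation under noise misspecification: The exact price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study oracle inequalities for pointwise estimation in Gaussian regression when the error covariance is only known to lie in a set $\mathcal S$ of matrices within relative error $\delta\le\delta_0<1$ of a working covariance. The regression function is arbitrary, and the benchmark is the small modeling bias oracle over a geometric grid of $K\asymp\log n$ scales. Serdyukova (2012) showed that the propagation approach tolerates $\delta=O(1/\log n)$. We bound the price of adaptation from below for every estimator whose oracle factor is $n^{o(1)}$ uniformly over $\mathcal S$. If $\mathcal S$ has metric entropy $o(\log n)$, one estimator attains this bound up to $o(\log n)$, at all scales and all covariances in $\mathcal S$. For rectangular kernels the bound is also attained on the set of all diagonal perturbations. Finally, let $\mathcal S$ contain all multiples of the working covariance with relative error at most $\delta$. Then, for quadratic loss at a given intermediate scale and under a bound on the parametric risk, the best possible oracle ratio stays within an additive constant of its known-variance value if and only if $\delta=O(1/\log n)$.

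## 1. Introduction

Suppose that we observe
$$
\boldsymbol Y=\boldsymbol f+\Sigma_0^{1/2}\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(0,I_n),\qquad \boldsymbol f=(f(X_1),\dots,f(X_n))^\top ,
$$
with a fixed design, and wish to estimate $f$ at a point $x$. In place of $\Sigma_0$ we have a working matrix $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. A linear model of dimension $p$ is fitted in $K$ nested windows around $x$. This gives estimators with working variances $v_1\ge\dots\ge v_K$. An oracle uses the last scale $k$ up to which the modeling bias is small. If an adaptive estimator then has $r$th moment risk at most $(\mathfrak p\,v_k)^{r/2}$, we say that it pays the price $\mathfrak p$.

Serdyukova [13] studied Lepski's method [10] in this model, using the test statistics of [8] and the calibration of [14]. She assumed that $\Sigma_0$ is diagonal with $|\sigma_{0,i}^2/\sigma_i^2-1|\le\delta$. Her oracle bound has a leading term corresponding to a price $O(\log n)$, and a remainder proportional to $(1+\delta)^{pk/4}(1-\delta)^{-3pk/4}$. The remainder is bounded when $\delta=O(1/\log n)$. We ask whether this restriction belongs to the method or to the problem, and what can be achieved beyond it.

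One might expect $n$ observations to reveal the noise level well enough to make the question vacuous. However, the oracle inequality has to hold for every $f$, and an oscillating function can imitate noise without biasing any of the first $k$ fits. At most $p(k-1)$ contrasts are free of such oscillations. Their number is of order $\log n$, as is the price of adaptation, so the two effects interact in the leading term. We show that the price at scale $k$ is
$$
\mathfrak p_k(R)=\max_{k\le m\le K}\ \sup_{T\in\mathcal S}\ \frac{v_k(T)}{v_k}\Big\{r\log\frac{v_k}{v_m}-D_{km}(R,T)\Big\}. \tag{1.1}
$$
Here $R$ is the true standardized covariance, $T$ is a rival one, and $v_k(T)$ is the oracle variance under $T$. The term $D_{km}(R,T)$ is twice the Kullback–Leibler divergence that remains after the best imitation of $T$.

Theorem 3.1 shows that (1.1) is a lower bound, up to $o(K)$, for all estimators with oracle factor $e^{o(K)}$. Theorem 3.2 attains it when $\mathcal S$ has entropy $o(K)$. We evaluate (1.1) for a common error in all variances and, with rectangular kernels, for arbitrary and for slowly drifting errors. Theorem 3.6 treats quadratic loss at a scale with $\log(v_k/v_K)\asymp\log n$. It shows that no estimator can have a bounded misspecification remainder beyond the range $\delta=O(1/\log n)$ of [13].

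For known noise, the necessity of a logarithmic price goes back to Lepski [10] and Brown and Low [3]. Exact constants were obtained by Bickel [2] for a normal mean and by Lepski and Spokoiny [11] for kernel smoothing. Our changes of measure follow this line of work. Unknown heteroscedastic noise is treated in [4] and, by bootstrap calibration, in [15]; both use smoothness of $f$. The cost of an unknown common variance in model selection and sparse problems is studied in [1, 16, 5]. In particular, Verzelen [16] found separation rates that grow exponentially in the ratio of complexity to sample size, a close relative of the second case of (3.2) below. Disguising a Gaussian signal as noise is a familiar device in that literature. Our estimator combines the intersection of confidence intervals of Goldenshluger and Nemirovski [7] with tests based on information projections in the sense of Csiszár [6]. We are not aware of an earlier exact price under covariance misspecification, or of a lower bound matching the range in [13].

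## 2. Estimation procedure

### 2.1. Local fits and the oracle risk

Let $\boldsymbol\Psi$ be the $p\times n$ matrix of the basis functions, centered at $x$ and evaluated at the design points. Put
$$
y=\Sigma^{-1/2}\boldsymbol Y,\quad g=\Sigma^{-1/2}\boldsymbol f,\quad R=\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2},\quad \Xi=\Sigma^{-1/2}\boldsymbol\Psi^\top ,
$$
so that $y\sim\mathcal N(g,R)$. The $k$th window is a diagonal matrix $\mathcal W_k$ of weights in $[0,1]$, for $k=1,\dots,K$ with $K\ge3$. The corresponding quasi-likelihood estimator is $\tilde\theta_k=B_k^{-1}\Xi^\top\mathcal W_ky$, where $B_k=\Xi^\top\mathcal W_k\Xi$.

**(A1)** *$\mathcal W_1\le\dots\le\mathcal W_K$ and $B_1\succ0$.*

Let $\mathcal V_k$ be the span of the columns of $\mathcal W_1\Xi,\dots,\mathcal W_k\Xi$, and let $P_k$ be the orthogonal projector onto it. Observing $\tilde\theta_1,\dots,\tilde\theta_k$ is equivalent to observing $P_ky$. The *modeling bias* of a pair $(g,\theta)$ is
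$$
\Delta(k)=\|P_k(g-\Xi\theta)\|^2 .
$$
This is the quantity $b(k)^\top\boldsymbol\Sigma_k^{-1}b(k)$ of [13]. Indeed, if $G$ maps $y$ to the stacked estimators, then $b(k)=G(g-\Xi\theta)$, $\boldsymbol\Sigma_k=GG^\top$ and $G^\top(GG^\top)^{-1}G=P_k$. The projector form does not require $\boldsymbol\Sigma_k$ to be invertible.

Let $\Pi_k$ project onto the space of contrasts $\mathcal U_k=\{a\in\mathcal V_k:\Xi^\top a=0\}$, and put $\nu_k=\dim\mathcal U_k\le p(k-1)$. The space $\mathcal V_k$ is the orthogonal sum of $\mathcal U_k$ and the range of $P_k\Xi$, which has dimension $p$. Hence
$$
\Delta(k)=0\ \text{ for some (unique) }\theta\quad\Longleftrightarrow\quad\Pi_kg=0. \tag{2.1}
$$

The target is $\vartheta=c^\top\theta$ for a fixed $c\ne0$. With a polynomial basis this covers the value and the derivatives at $x$. Define
$$
v_k(R)=\min\{a^\top Ra:\ a\in\mathcal V_k,\ \Xi^\top a=c\},
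$$
and let $a_k(R)$ be the minimizer. Every vector $a$ in this minimum satisfies $a^\top g=\vartheta$ when $\Delta(k)=0$. Write $a_k=a_k(I)$, $v_k=v_k(I)$ and $\bar\vartheta_k=a_k^\top y$. Thus $\bar\vartheta_k$ is the best linear unbiased combination of the first $k$ fits under the working model. For rectangular kernels, that is, for weights in $\{0,1\}$, we have $\bar\vartheta_k=c^\top\tilde\theta_k$ and $v_k=c^\top B_k^{-1}c$.

**(A2)** *There is $u>1$ with $v_{k-1}\le u\,v_k$ for $2\le k\le K$.*

For rectangular kernels this follows from the condition $B_k\preceq uB_{k-1}$ of [13].

**(A3)** *$R$ belongs to a known set $\mathcal S$ of symmetric matrices, each lying between $(1-\delta)I$ and $(1+\delta)I$, where $0\le\delta\le\delta_0<1$.*

The matrices in $\mathcal S$ need not be diagonal. For a loss power $r>0$, the normalized risk at scale $k$ is
$$
\mathcal R_k(\hat\vartheta,R,\Delta)=\sup\big\{v_k^{-r/2}\,\mathbb E_{g,R}|\hat\vartheta-c^\top\theta|^r:\ (g,\theta)\text{ with }\Delta(k)\le\Delta\big\}.
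$$
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $p,r,u,\delta_0$. The letter $\eta$ denotes an accuracy parameter satisfying
$$
\sqrt{(\log K)/K}\le\eta\le1 .
$$

### 2.2. The divergence between two noise models

For $k\le m$ put $\Lambda_{km}=r\log(v_k/v_m)$ and $\Lambda_k=\Lambda_{kK}$. By (A2), $0\le\Lambda_{km}\le CK$. Denote by $R_m$ the operator $P_mRP_m$ acting on $\mathcal V_m$. For positive definite operators on a space of dimension $N$, let
$$
F(\Gamma,T)=\operatorname{tr}(T^{-1}\Gamma)-\log\det(T^{-1}\Gamma)-N .
$$
This is twice the Kullback–Leibler divergence of $\mathcal N(0,\Gamma)$ from $\mathcal N(0,T)$. We complete the definition (1.1) by setting
$$
D_{km}(R,T)=\min\{F(R_m+M,T_m):\ M\succeq0\text{ on }\mathcal V_m,\ \Pi_kM=0\}. \tag{2.2}
$$
The minimizer exists and is unique, because $F(\cdot,T_m)$ is coercive and strictly convex.

**Remark 2.1.** *Meaning of the price.* By (2.1), $M$ is the covariance of a random signal that creates no modeling bias up to scale $k$. Adding this signal makes data with noise $R$ resemble data with noise $T$ and no bias up to scale $m$. An estimator must guard against the latter explanation, and $D_{km}$ is the evidence against it that cannot be hidden. Taking $T=R$ and $m=K$ gives the first of the inequalities
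$$
\frac{v_k(R)}{v_k}\Lambda_k\le\mathfrak p_k(R)\le(1+\delta)\Lambda_k,\qquad R\in\mathcal S. \tag{2.3}
$$
The left side is the price for known noise, $\mathcal S=\{R\}$.

### 2.3. Adaptive choice of the scale

The construction, but not the lower bound, uses an entropy condition.

**(A4)** *$\mathcal S$ contains a set $\mathcal S_\eta$ of at most $e^{\eta^2K}$ matrices that is an $\eta$-net of $\mathcal S$ in the operator norm.*

If the entropy of $\mathcal S$ at each fixed radius is $o(K)$, then (A4) holds with some $\eta\to0$.

Given $k\le m$ and $R,T\in\mathcal S$, let $M$ be the minimizer in (2.2) and put
$$
\Gamma=R_m+M,\quad W=T_m^{-1}-\Gamma^{-1},\quad a=a_k(T),\quad h=T_ma/v_k(T). \tag{2.4}
$$
For $z\in\mathcal V_m$, write $z'=z-(a^\top z)h$ and define the test statistic
$$
J_{km}^{R,T}(z)=\frac{(a^\top z)^2}{v_k(T)}+z'^\top Wz'-\log\det(T_m^{-1}\Gamma).
$$
Its first term tests the value of the target, and the other two test the covariance $T$.

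Let $C_1,C_2$ be the constants chosen in Section 4.3. A vector $\theta'\in\mathbb R^p$ is *accepted at scale $k$* if there exist $m\ge k$ and $T\in\mathcal S_\eta$ such that $z=P_m(y-\Xi\theta')$ satisfies
$$
\|z\|^2\le C_1K,\qquad \max_{R\in\mathcal S_\eta}J_{km}^{R,T}(z)\le\Lambda_{km}+C_2\eta K. \tag{2.5}
$$
Let $\mathcal I_k$ be the smallest closed interval containing $\bar\vartheta_k$ and all values $c^\top\theta'$ with $\theta'$ accepted at scale $k$. Finally, set
$$
\hat k=\max\{k:\mathcal I_1\cap\dots\cap\mathcal I_k\ne\emptyset\},\qquad
\hat\vartheta=\text{the point of }\mathcal I_1\cap\dots\cap\mathcal I_{\hat k}\text{ nearest to }\bar\vartheta_{\hat k}. \tag{2.6}
$$
This procedure serves to show attainability. We make no claim about its computational cost.

## 3. Theoretical study

### 3.1. Lower bound for all estimators

**Theorem 3.1.** *Assume (A1)–(A3). Let $\hat\vartheta$ be any estimator such that*
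$$
\mathcal R_m(\hat\vartheta,T,0)\le e^{\eta K}\qquad\text{for all }m\le K,\ T\in\mathcal S. \tag{3.1}
$$
*Then for every $k\le K$ and every $R\in\mathcal S$,*
$$
\mathcal R_k(\hat\vartheta,R,0)\ge(1-8/K)\,\big(\mathfrak p_k(R)-C\eta K\big)_+^{r/2}.
$$

The proof is in Section 4.2.

**Remark 3.1.** *Scope.* For $K\asymp\log n$, any oracle inequality with a factor $n^{o(1)}$ implies (3.1) with some $\eta\to0$. The estimator may use all $n$ observations, so variance estimation and resampling are covered. The bound holds at each $R$ separately, including the case where the working covariance is correct. The least favorable regression functions are rough and can be large. The theorem therefore concerns oracle inequalities valid for all $f$, as in [13, 14], and makes no assertion about Hölder balls.

### 3.2. The matching oracle result

**Theorem 3.2.** *Assume (A1)–(A4). The estimator (2.6) satisfies, for all $k\le K$ and $R\in\mathcal S$,*
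$$
\mathcal R_k(\hat\vartheta,R,\eta^2K)\le\big(\mathfrak p_k(R)+C\eta K\big)^{r/2}+C,\qquad \mathcal R_K(\hat\vartheta,R,0)\le C .
$$

The proof is in Section 4.3.

**Remark 3.2.** *Exactness.* For large $K$ this estimator satisfies (3.1). If $\eta\to0$, the two theorems give the optimal risk $(1+o(1))\,\mathfrak p_k(R)^{r/2}$ at all scales with $\Lambda_k\asymp K$. So no compromise between different scales or different covariances is needed in the leading term. The modeling bias may be $o(K)$ instead of bounded.

### 3.3. The price for three kinds of misspecification

Put $d(t)=t-1-\log t$. The propositions below are proved in Section 4.4. In the first, all variances are wrong by the same factor.

**Proposition 3.3 (Common error).** *Assume (A1)–(A3) with $\mathcal S=\{sI:|s-1|\le\delta\}$. Then (A4) holds with $\eta=\sqrt{(\log K)/K}$. If $\nu_k\ge1$ and $\kappa=(1+\delta)/s$, then*
$$
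\frac{\mathfrak p_k(sI)}{s}=
\begin{cases}
\kappa\Lambda_k-\nu_k(\kappa\log\kappa-\kappa+1), & \log\kappa\le\Lambda_k/\nu_k,\\[2pt]
\nu_k\big(e^{\Lambda_k/\nu_k}-1\big), & \log\kappa>\Lambda_k/\nu_k .
\end{cases} \tag{3.2}
$$

For the other two we need more structure, and constants may also depend on $u_0$.

**(A5)** *The weights belong to $\{0,1\}$, and $B_k\succeq u_0B_{k-1}$ for some $u_0>1$ and all $2\le k\le K$.*

The next set is the one considered in [13]. It is too large for (A4) with small $\eta$, but (1.1) remains exact.

**Proposition 3.4 (Arbitrary heteroscedastic errors).** *Assume (A1)–(A3) and (A5). Let $\mathcal S$ consist of all diagonal matrices with entries in $[1-\delta,1+\delta]$. Then for all $k$ and all $R\in\mathcal S$,*
$$
(1+\delta)\Lambda_k-C\log K\le\mathfrak p_k(R)\le(1+\delta)\Lambda_k .
$$
*The conclusions of Theorem 3.2 hold for the rule (2.6) applied to the intervals with center $\bar\vartheta_k$ and half-length $\{(1+\delta)v_k(\Lambda_k+C_2\eta K)\}^{1/2}$.*

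In this case calibration for the largest admissible variance is optimal at every true covariance. The data cannot be used to reduce the leading term.

To interpolate between the two cases, set $\mathcal W_0=0$ and associate with a profile $\mathbf s\in[1-\delta,1+\delta]^K$ the matrix
$$
R(\mathbf s)=\sum_{l=1}^K s_l(\mathcal W_l-\mathcal W_{l-1})+s_K(I-\mathcal W_K).
$$

**Proposition 3.5 (Drifting errors).** *Assume (A1)–(A3) and (A5). For any two profiles,*
$$
D_{km}(R(\mathbf s),R(\mathbf t))=p\sum_{l\le k}d(s_l/t_l)+p\sum_{k<l\le m}d\big(\max\{s_l/t_l,1\}\big)+O(1). \tag{3.3}
$$
*Fix $L\ge0$, and let $\mathcal S$ consist of the matrices $R(\mathbf t)$ with $|\log(t_{l+1}/t_l)|\le L/K$ for all $l<K$. Then (A4) holds with $\eta=K^{-1/4}$ for large $K$. For $|s-1|\le\delta$ and $\kappa=(1+\delta)/s$,*
$$
\frac{\mathfrak p_k(sI)}s=\max_{1\le\rho\le\kappa}\rho\Big\{\Lambda_k-p\sum_{j=0}^{k-1}d\big(\min\{1,e^{Lj/K}/\rho\}\big)\Big\}+O(1), \tag{3.4}
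$$
*where the last constant also depends on $L$.*

**Remark 3.3.** *The transition.* At $L=0$, (3.4) agrees with (3.2). The sum in (3.4) is at most $(1+KL^{-1}\log\kappa)\,d(1/\kappa)$, so for large $L$ we approach the price in Proposition 3.4. The change takes place when the error in the variance drifts by order $1/\log n$ from one window to the next.

**Remark 3.4.** *Local polynomial fits.* Take $X_i=i/n$, $\Sigma=I$, an interior point $x$, and the value at $x$ as the target. Use rectangular windows with bandwidths $h_k=q^{k-1}h_1$, where $q>1$, $nh_1$ is a large constant and $h_K\asymp1$. Approximation by Riemann sums gives (A1), (A2), (A5) and $v_k\asymp1/(nh_k)$, and we have $\nu_k=p(k-1)$. At the scale $h_k\asymp n^{-1/(2\beta+1)}$,
$$
\Lambda_k/\nu_k\to\frac{r\log q}{2\beta p}.
$$
For example, let $r=q=2$, $p=1$, $\beta=1/2$, $\delta=0.6$ and $s=0.4$. A common error then multiplies the known-noise price $s\Lambda_k$ by $3/\log4\approx2.16$. Arbitrary heteroscedastic errors multiply it by $4$.

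### 3.4. Relative error of order $1/\log n$

Suppose that $\mathcal S$ contains all $sI$ with $|s-1|\le\delta$, and that $\Lambda_k\asymp K\to\infty$. By (2.3) and (3.2), $\mathfrak p_k(I)/\Lambda_k\to1$ if and only if $\delta\to0$. In that case (A4) holds with a one-point net and $\eta\to0$. Thus $\delta\to0$ is the exact condition for preserving the leading constant. The bound of [13] has a stronger feature: misspecification contributes only a bounded remainder. We now determine when this is possible.

Let $r=2$. To exclude a mere effect of normalization, we divide by the *true* variance of the oracle estimator:
$$
\mathcal Q_k(\hat\vartheta,\mathcal S)=\sup_{R\in\mathcal S}\ \sup_{\Delta(k)=0}\frac{\mathbb E_{g,R}(\hat\vartheta-\vartheta)^2}{a_k^\top Ra_k}.
$$
Fix $A_0>1$. The best oracle ratio at scale $k$, subject to a bounded ratio in the parametric case, is
$$
V_k(\mathcal S)=\inf\{\mathcal Q_k(\hat\vartheta,\mathcal S):\ \mathcal Q_K(\hat\vartheta,\mathcal S)\le A_0\}.
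$$
The estimator in this infimum may depend on $k$.

**Theorem 3.6.** *Let $r=2$. Consider a sequence of problems satisfying (A1) and (A3), with $\mathcal S\supseteq\{sI:|s-1|\le\delta\}$, and scales $k$ with $\Lambda_k\to\infty$ and $\nu_k=O(\Lambda_k)$. If $\delta=O(\Lambda_k^{-1/2})$, then*
$$
V_k(\mathcal S)-V_k(\{I\})=(2+o(1))\,\delta\Lambda_k+O(1). \tag{3.5}
$$
*For an arbitrary sequence $\delta$, this difference is bounded if and only if $\delta=O(1/\Lambda_k)$.*

The proof is in Section 4.5. At the scales of Remark 3.4 both $\Lambda_k$ and $\nu_k$ are of order $\log n$, so the threshold is $\delta\asymp1/\log n$.

## 4. Appendix

### 4.1. Matrix results and properties of the test statistics

We use two standard facts. Let $\xi$ be standard normal in dimension $N$, let $A$ be symmetric, and let $w$ be a vector. With probability at least $1-4e^{-t}$,
$$
|\xi^\top A\xi-\operatorname{tr}A+w^\top\xi|\le2\|A\|(\sqrt{Nt}+t)+\|w\|\sqrt{2t}. \tag{4.1}
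$$
This follows from the Chernoff bound and the inequality $\log\mathbb Ee^{b(\xi_1^2-1)}\le b^2/(1-2|b|)$ for $|b|<1/2$; see [9, 12]. Next, the gradient of $F(\cdot,T)$ is $T^{-1}-\Gamma^{-1}$. Hence, for $\Gamma,\Gamma',T\succeq(1-\delta)I$,
$$
|F(\Gamma,T)-F(\Gamma',T)|\le C\operatorname{rank}(\Gamma-\Gamma')\,\|\Gamma-\Gamma'\|. \tag{4.2}
$$
In particular,
$$
|D_{km}(R,T)-D_{km}(R^\circ,T)|\le CK\|R-R^\circ\|. \tag{4.3}
$$

**Lemma 4.1.** *In the notation (2.4):*

1. *$z^\top Wz\ge0$ for all $z\in\mathcal V_m$ with $\Pi_kz=0$. Moreover, $\operatorname{tr}(WM)=0$ and $\|M\|\le2$.*
2. *$\Pi_kh=0$, $a^\top h=1$ and $h^\top T_m^{-1}h=1/v_k(T)$. Moreover, $\|a\|^2\le Cv_k$ and $\|h\|^2\le C/v_k$.*

*Proof.* The derivative of the objective in (2.2) at $M$ in a direction $M'$ is $\operatorname{tr}(WM')$. The directions $zz^\top$ and $\pm M$ are feasible, which gives the first two claims.

Let $z$ be a unit eigenvector of $M$ with eigenvalue $\mu>0$. Then $\Pi_kz=0$, and the two claims just proved force $z^\top Wz=0$. Since $\Gamma\succeq(1-\delta)I+M$,
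$$
1/2\le z^\top T_m^{-1}z=z^\top\Gamma^{-1}z\le1/\mu .
$$

The vector $a$ minimizes $a^\top Ta$ over a translate of $\mathcal U_k$, so $\Pi_kTa=0$. The remaining claims follow from $a^\top Ta=v_k(T)$ and $(1-\delta)v_k\le v_k(T)\le(1+\delta)v_k$. ∎

**Lemma 4.2.** *Write $J(z)=J_{km}^{R,T}(z)=z^\top Az-\log\det(T_m^{-1}\Gamma)$ with $A$ symmetric. Then $\|A\|\le C$, and the following hold.*

1. *If $z\sim\mathcal N(0,T_m)$, then $\mathbb P\{J(z)>t\}\le\sqrt K\,e^{-(1-1/K)t/2}$.*
2. *If $z\sim\mathcal N(0,R_m)$, then $\mathbb EJ(z)\ge D_{km}(R,T)-C$.*
3. *If $\gamma\in\mathcal V_m$ and $\Pi_k\gamma=0$, then $\gamma^\top A\gamma\ge(a^\top\gamma)^2/v_k(T)$.*

*Proof.* By Lemma 4.1, $A$ and $W$ have bounded norms. Their difference has rank at most three.

For the first claim, put $\ell(z)=z^\top Wz-\log\det(T_m^{-1}\Gamma)$. The function $e^{\ell/2}$ is the density of $\mathcal N(0,\Gamma)$ with respect to $\mathcal N(0,T_m)$. The variables $z'$ and $a^\top z$ are uncorrelated, hence independent. Therefore
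$$
\mathbb E[\ell(z)\mid z']=\ell(z')+v_k(T)\,h^\top Wh\ge\ell(z').
$$
Jensen's inequality gives $\mathbb Ee^{\ell(z')/2}\le1$. Since $J(z)$ is the sum of $\ell(z')$ and an independent $\chi_1^2$ variable, $\mathbb Ee^{(1-1/K)J(z)/2}\le\sqrt K$. Markov's inequality proves the claim.

For the second claim, $\operatorname{tr}(WM)=0$ implies
$$
\operatorname{tr}(WR_m)-\log\det(T_m^{-1}\Gamma)=F(\Gamma,T_m)=D_{km}(R,T).
$$
Replacing $W$ by $A$ changes the trace by at most $C$.

For the third claim, $\Pi_k\gamma'=0$, so $\gamma'^\top W\gamma'\ge0$. ∎

### 4.2. Proof of the lower bound

Fix $m\ge k$ and $T\in\mathcal S$. Use the notation (2.4), and abbreviate $\Lambda=\Lambda_{km}$ and $D=D_{km}(R,T)$. Let $C_3$ be a large constant. Pairs $(m,T)$ with $\Lambda-D\le C_3\eta K$ can be ignored, since they contribute at most $2C_3\eta K$ to (1.1). For the other pairs define $b>0$ by
$$
b^2/v_k(T)=\Lambda-D-C_3\eta K.
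$$

Let $\zeta$ and $\zeta_0$ be independent standard normal vectors in $\mathcal V_m$ and $\mathcal V_m^\perp$, and let $\tau>0$. We compare two Bayesian models.

- Under $\mathbb P_0$ the noise covariance is $T$ and $g=\tau\zeta_0$. Then $\Delta(m)=0$ with $\theta=0$.
- Under $\mathbb P_1$ the noise covariance is $R$ and $g=bh+M^{1/2}\zeta+\tau\zeta_0$. Then $\Pi_kg=0$. By (2.1), $\Delta(k)=0$, and the target is $\vartheta=a^\top g=b+a^\top M^{1/2}\zeta$.

On $\mathcal V_m\oplus\mathcal V_m^\perp$ define
$$
Q_0=\mathcal N(0,T_m)\otimes\mathcal N(0,\tau^2I),\qquad Q_1=\mathcal N(bh,\Gamma)\otimes\mathcal N(0,\tau^2I).
$$
Given $\zeta$ and the noise, the vector $(I-P_m)y$ has the law $\mathcal N(0,\tau^2I)$ shifted by an amount that does not depend on $\tau$. By dominated convergence, the total variation distance between $Q_i$ and the law of $y$ under $\mathbb P_i$ tends to zero as $\tau\to\infty$. Fix $\tau$ so that both distances are at most $e^{-\Lambda/2}/K$.

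Let $E=\{|\hat\vartheta|>\sqrt{v_k}\}$. Condition (3.1) and Markov's inequality give $\mathbb P_0(E)\le e^{\eta K-\Lambda/2}$. Hence $Q_0(E)\le2e^{\eta K-\Lambda/2}$.

Put $Z=dQ_1/dQ_0$. Under $Q_1$ we can write $P_my=bh+\Gamma^{1/2}\xi$ with $\xi$ standard normal. With $S=\Gamma^{1/2}T_m^{-1}\Gamma^{1/2}-I$, we obtain
$$
2\log Z=\Lambda-C_3\eta K+(\xi^\top S\xi-\operatorname{tr}S)+2b\,h^\top T_m^{-1}\Gamma^{1/2}\xi .
$$
Here $\dim\mathcal V_m\le pK$, $\|S\|\le C$ and $\|bh\|\le C\sqrt K$, with constants that do not depend on $C_3$. Apply (4.1) with $t=\eta^2K\ge\log K$. For large $C_3$ this gives $Q_1\{2\log Z>\Lambda-4\eta K\}\le4/K$. Consequently
$$
\mathbb P_1(E)\le\frac1K+\frac4K+e^{\Lambda/2-2\eta K}Q_0(E)\le\frac7K .
$$

The variance of $a^\top M^{1/2}\zeta$ is at most $Cv_k$, and $\eta\sqrt K\ge1$. Thus, with $\mathbb P_1$-probability at least $1-8/K$,
$$
|\hat\vartheta-\vartheta|\ge b-C\eta\sqrt{Kv_k}.
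$$
Since $b\le C\sqrt{Kv_k}$, on this event
$$
\frac{(\hat\vartheta-\vartheta)^2}{v_k}\ge\frac{v_k(T)}{v_k}(\Lambda-D)-C\eta K .
$$
The maximal risk is at least the Bayes risk. Taking the supremum over $m$ and $T$ proves Theorem 3.1. ∎

### 4.3. Proof of the oracle result

Denote the true covariance by $R^\circ$, and choose $R\in\mathcal S_\eta$ with $\|R-R^\circ\|\le\eta$. Fix $(g,\theta)$ with $\Delta(k)\le\eta^2K$. Write $P_K(y-g)=(R^\circ_K)^{1/2}\varepsilon$ with $\varepsilon$ standard normal in $\mathcal V_K$, and put $\xi=R_K^{1/2}\varepsilon$.

Choose $C_0$ so large that the event $\Omega_0=\{\|\varepsilon\|^2\le C_0K\}$ satisfies
$$
u^{rK/2}\,\mathbb E\big[(\sqrt K+\|\varepsilon\|)^r\,\mathbb I(\Omega_0^c)\big]\le1 .
$$
This is possible because $\dim\mathcal V_K\le pK$. Set $C_1=(1+\sqrt{2C_0})^2$. The square root is Lipschitz in the operator norm on matrices bounded below by $(1-\delta)I$. Hence on $\Omega_0$,
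$$
\|P_k(y-\Xi\theta)\|^2\le C_1K,\qquad\|\xi\|\le C\sqrt K,\qquad\|P_K(y-g)-\xi\|\le C\eta\sqrt K. \tag{4.4}
$$
By Lemma 4.2, changing an argument of norm $O(\sqrt K)$ by $O(\eta\sqrt K)$ changes any of the statistics $J$ by $O(\eta K)$.

*Step 1: a crude bound.* If $\theta'$ is accepted at scale $l$, then
$$
|\bar\vartheta_l-c^\top\theta'|=|a_l^\top(y-\Xi\theta')|\le\sqrt{C_1Kv_l}.
$$
For $l\le k$ we also have $|\bar\vartheta_l-\vartheta|\le\sqrt{v_l}\,\|P_k(y-\Xi\theta)\|$. Therefore
$$
\max_{t\in\mathcal I_l}|t-\vartheta|\le C\sqrt{v_l}\,(\sqrt K+\|\varepsilon\|),\qquad l\le k. \tag{4.5}
$$
Since $\hat\vartheta\in\mathcal I_1$ and $v_1\le u^Kv_k$, the event $\Omega_0^c$ contributes at most $C$ to the normalized risk.

*Step 2: propagation.* Let $l\le k$. We check (2.5) at scale $l$ for $\theta'=\theta$, $m=k$ and $T=R$. On $\Omega_0$ the norm condition holds, and $z=P_k\xi+O(\eta\sqrt K)$, where $P_k\xi\sim\mathcal N(0,R_k)$. Lemma 4.2(1) and a union bound over $\mathcal S_\eta$ give
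$$
\mathbb P(\vartheta\notin\mathcal I_l,\ \Omega_0)\le e^{\eta^2K}\sqrt K\exp\Big\{-\frac{1-1/K}2\big(\Lambda_{lk}+(C_2-C)\eta K\big)\Big\},
$$
where $C$ does not depend on $C_2$. Recall that $\Lambda_{lk}\le CK$ and $\eta K\ge\eta^2K\ge\log K$. For large $C_2$ it follows that
$$
\mathbb P(\vartheta\notin\mathcal I_l,\ \Omega_0)\le CK^{-1-r/2}(v_k/v_l)^{r/2}. \tag{4.6}
$$
If $l$ is the first index with $\vartheta\notin\mathcal I_l$, then $\hat\vartheta\in\mathcal I_{\max(l-1,1)}$. By (4.5) and (A2), the error on $\Omega_0$ is then at most $C\sqrt{Kv_l}$. Summing (4.6) over $l\le k$ shows that these events contribute at most $C$ to the risk.

On the remaining event, $\vartheta\in\mathcal I_1\cap\dots\cap\mathcal I_k$, and so $\hat\vartheta\in\mathcal I_k$. If $k=K$, the projection in (2.6) also gives $|\hat\vartheta-\vartheta|\le|\bar\vartheta_K-\vartheta|$. This proves the second assertion of the theorem.

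*Step 3: location of $\mathcal I_k$.* For $m\ge k$ put
$$
\gamma_m(\theta')=P_m(g-\Xi\theta')-P_k(g-\Xi\theta).
$$
As $\theta'$ varies, these vectors lie in a nonrandom subspace $\mathcal L_m\subset\mathcal V_m$ of dimension at most $p+1$. They satisfy
$$
\Pi_k\gamma_m(\theta')=0,\qquad a_k(T)^\top\gamma_m(\theta')=\vartheta-c^\top\theta'\quad\text{for every }T.
$$

Write $J=J_{km}^{R,T}$, and let $A$ be its matrix. Let $\Omega_1$ be the event that $|a_k^\top\xi|\le C\eta\sqrt{Kv_k}$ and that, for all $m\ge k$ and $T\in\mathcal S_\eta$,
$$
J(P_m\xi)\ge D_{km}(R,T)-C\eta K,\qquad\max_{\gamma\in\mathcal L_m,\ \|\gamma\|\le1}|\gamma^\top AP_m\xi|\le C\eta\sqrt K .
$$
There are at most $Ke^{\eta^2K}$ pairs $(m,T)$. Apply (4.1) with $t=(2+r/2)\eta^2K$ to the quadratic form $J$, to $a_k^\top\xi$, and to the linear forms given by an orthonormal basis of $\mathcal L_m$. Together with Lemma 4.2(2), this yields $\mathbb P(\Omega_1^c)\le CK^{-r/2}$. By (4.5), the event $\Omega_0\cap\Omega_1^c\cap\{\hat\vartheta\in\mathcal I_k\}$ contributes at most $C$ to the risk.

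Now work on $\Omega_0\cap\Omega_1$, and let $\theta'$ be accepted at scale $k$ through a pair $(m,T)$. With $\gamma=\gamma_m(\theta')$, (4.4) gives
$$
z=P_m(y-\Xi\theta')=\gamma+P_m\xi+O(\eta\sqrt K).
$$
The norm condition in (2.5) implies $\|\gamma\|\le C\sqrt K$. Using Lemma 4.2(3) and (4.3), we get
$$
\begin{aligned}
\Lambda_{km}+C_2\eta K\ge J(z)&\ge\gamma^\top A\gamma+2\gamma^\top AP_m\xi+J(P_m\xi)-C\eta K\\
&\ge\frac{(\vartheta-c^\top\theta')^2}{v_k(T)}+D_{km}(R^\circ,T)-C\eta K .
\end{aligned}
$$
Thus $(\vartheta-c^\top\theta')^2\le v_k\{\mathfrak p_k(R^\circ)+C\eta K\}$. The same bound holds for $(\vartheta-\bar\vartheta_k)^2$, which is at most $C\eta^2Kv_k$. It therefore holds for every point of $\mathcal I_k$. This proves Theorem 3.2. ∎

### 4.4. Calculation of the price

*Proof of Proposition 3.3.* The interval $[1-\delta,1+\delta]$ has an $\eta$-net with at most $K=e^{\eta^2K}$ points.

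We have $v_k(tI)=tv_k$, so values $t<s$ contribute at most $s\Lambda_k$ to (1.1). Let $t\ge s$. Restricting both Gaussian laws to $\mathcal U_k$ cannot increase their divergence, which gives $D_{km}(sI,tI)\ge\nu_kd(s/t)$. The choice $M=(t-s)(P_m-\Pi_k)$ gives equality. With $\rho=t/s$ we obtain
$$
\mathfrak p_k(sI)/s=\max_{1\le\rho\le\kappa}\{\rho\Lambda_k-\nu_k(\rho\log\rho-\rho+1)\}.
$$
The derivative in $\rho$ is $\Lambda_k-\nu_k\log\rho$, and (3.2) follows. ∎

Under (A5), vectors in $\mathcal V_k$ are supported in the $k$th window. For diagonal $T$, the Gauss–Markov theorem therefore gives
$$
v_k(T)\ge c^\top(\Xi^\top\mathcal W_kT^{-1}\Xi)^{-1}c, \tag{4.7}
$$
with equality if the columns of $T^{-1}\mathcal W_k\Xi$ belong to $\mathcal V_k$. Below we set $B_0=0$ and $\Pi_0=P_0=0$.

*Proof of Proposition 3.4.* The upper bound is (2.3). For the lower bound, put
$$
l=\max\{0,\ k-\lceil\log K/\log u_0\rceil\},\qquad T=\mathcal W_lR+(1+\delta)(I-\mathcal W_l).
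$$
Since $B_l\preceq B_k/K$,
$$
\Xi^\top\mathcal W_kT^{-1}\Xi\preceq\frac{B_k}{1+\delta}+\frac{B_l}{1-\delta}\preceq\Big(\frac1{1+\delta}+\frac CK\Big)B_k .
$$
By (4.7), $v_k(T)/v_k\ge1+\delta-C/K$.

Let $S=T-R\succeq0$, and take for $M$ the compression of $(I-\Pi_k)S(I-\Pi_k)$ to $\mathcal V_K$. Then $R_K+M-T_K$ is the compression of $-\Pi_kS-(I-\Pi_k)S\Pi_k$. The matrix $S$ vanishes on the $l$th window, so $\Pi_kS=(\Pi_k-\Pi_l)S$ has rank at most $p(k-l)$. By (4.2), $D_{kK}(R,T)\le C\log K$. This proves the lower bound.

For the last assertion, let $\Delta(k)\le\eta^2K$. For $l\le k$, the variable $(\bar\vartheta_l-\vartheta)/\sqrt{v_l}$ is normal, with mean at most $\eta\sqrt K$ in absolute value and variance at most $1+\delta$. Thus
$$
\mathbb P(\vartheta\notin\mathcal I_l)\le2\exp\Big\{-\tfrac12\big(\sqrt{\Lambda_l+C_2\eta K}-\eta\sqrt K\big)^2\Big\},
$$
which implies (4.6) for large $C_2$. The bound (4.5) also holds for these intervals, so Steps 1 and 2 of Section 4.3 apply. In place of Step 3, use the prescribed half-length of $\mathcal I_k$ together with $|\bar\vartheta_k-\vartheta|\le C\eta\sqrt{Kv_k}$. The latter holds with probability at least $1-K^{-r/2}$. ∎

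*Proof of Proposition 3.5.* The space $\mathcal V_m$ is the orthogonal sum of the ranges of $(\mathcal W_l-\mathcal W_{l-1})\Xi$ for $l\le m$. Each range has dimension $p$, because $B_l-B_{l-1}\succ0$. On the $l$th range, $R(\mathbf s)$ acts as multiplication by $s_l$. The choice
$$
M=\sum_{k<l\le m}(t_l-s_l)_+(P_l-P_{l-1})
$$
gives the upper bound in (3.3).

Conversely, let $M$ be optimal and put $M^\circ=(I-P_k)M(I-P_k)$. Since $\Pi_kM=0$ and $P_k-\Pi_k$ has rank $p$, the difference $M-M^\circ$ has rank at most $2p$. By Lemma 4.1 and (4.2), replacing $M$ by $M^\circ$ changes $F$ by $O(1)$. By Fischer's determinant inequality, deleting the off-diagonal blocks of $R(\mathbf s)_m+M^\circ$ cannot increase $F$. The $l$th diagonal block equals $s_lI_p$ for $l\le k$ and dominates $s_lI_p$ for $l>k$. Minimizing over its eigenvalues proves (3.3).

A bounded Lipschitz class of functions on $[0,1]$ has $\eta$-entropy $O(1/\eta)$, which gives (A4). For $T=R(\mathbf t)\in\mathcal S$ there is equality in (4.7), and summation by parts gives
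$$
\Xi^\top\mathcal W_kT^{-1}\Xi=t_k^{-1}B_k+\sum_{l<k}(t_l^{-1}-t_{l+1}^{-1})B_l .
$$
By (A5), the last sum lies between $\pm CK^{-1}B_k$, with $C$ depending on $L$. Hence $v_k(T)/v_k=t_k+O(1/K)$.

Profiles with $t_k<s$ contribute at most $s\Lambda_k+O(1)$ to (1.1). If $t_k=\rho s$ with $\rho\ge1$, then $t_l\ge\rho se^{-L(k-l)/K}$ for $l\le k$. The admissible profile
$$
t_l=s\max\{1,\ \rho e^{-L(k-l)_+/K}\}
$$
therefore minimizes every term of the first sum in (3.3), and it makes the second sum zero. Taking $m=K$ gives (3.4). ∎

### 4.5. Proof of Theorem 3.6

In this subsection, constants may depend on $A_0$ and on the bounds assumed for the sequence of problems. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
$$
H(\tau)=\max_{\mu>0}\mu^2\Phi(\tau-\mu).
$$
The objective is strictly log-concave. With $\omega=\tau-\mu$, its maximizer satisfies
$$
\mu\phi(\omega)=2\Phi(\omega). \tag{4.8}
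$$
Let $\tau\to\infty$. Since $H(\tau)\ge\tau^2/2$, we have $\mu\to\infty$, and (4.8) gives $\omega\to\infty$. It then gives $\phi(\omega)\ge1/\tau$, so $\omega=O(\sqrt{\log\tau})$. By the envelope theorem,
$$
H'(\tau)=\mu^2\phi(\omega)=(2+o(1))\tau. \tag{4.9}
$$

Write $\Lambda=\Lambda_k$ and
$$
\lambda=v_k/v_K=e^{\Lambda/2},\qquad t^2=\Lambda+\log\Lambda,\qquad\kappa=\frac{1+\delta}{1-\delta}.
$$
Assume first that $\delta=O(\Lambda^{-1/2})$. We shall prove that
$$
V_k(\mathcal S)=H(\sqrt\kappa\,t)+O(1). \tag{4.10}
$$
The value $V_k$ is invariant under rescaling of the data. We may therefore assume that $I\preceq R\preceq\kappa I$ for all $R\in\mathcal S$, and that $I$ and $\kappa I$ belong to $\mathcal S$.

*Upper bound.* Let $X=(\bar\vartheta_k-\bar\vartheta_K)/\sqrt{v_k}$ and $\bar t^{\,2}=\kappa(t^2+C_4)$. Use $\hat\vartheta=\bar\vartheta_K$ if $|X|\le\bar t$, and $\hat\vartheta=\bar\vartheta_k$ otherwise. The vector $a_k-a_K$ belongs to $\mathcal U_K$ and is orthogonal to $a_K$. Hence $\sigma^2=\operatorname{Var}X\le\kappa$.

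If $\Delta(K)=0$, then $X$ is centered. Since $e^{t^2/2}=\lambda\sqrt\Lambda$,
$$
\lambda\,\mathbb E\big[X^2\,\mathbb I\{|X|>\bar t\}\big]\le C\sqrt{1+C_4}\;e^{-C_4/2}.
$$
By Minkowski's inequality, $\mathcal Q_K(\hat\vartheta,\mathcal S)\le A_0$ when $C_4$ is a large enough constant.

If $\Delta(k)=0$, put $b=\mathbb EX$ and $s=a_k^\top Ra_k/v_k\ge1$. The variable $(\bar\vartheta_K-\vartheta)/\sqrt{v_k}$ has mean $-b$ and variance at most $\kappa/\lambda$. In particular, $|\sigma-\sqrt s|\le\sqrt{\kappa/\lambda}$. Moreover,
$$
b^2\,\mathbb P(|X|\le\bar t)\le b^2\,\Phi\big((\bar t-|b|)/\sigma\big)\le\sigma^2H(\bar t/\sigma).
$$
It follows that
$$
\frac{\mathbb E(\hat\vartheta-\vartheta)^2}{sv_k}\le1+\frac1s\Big(\sigma\sqrt{H(\bar t/\sigma)}+\sqrt{\kappa/\lambda}\Big)^2\le H(\sqrt\kappa\,t)+O(1).
$$
The last step uses (4.9), the bound $(\bar t/\sigma)^2\le\kappa t^2+O(1)$, and $\Lambda/\sqrt\lambda\to0$.

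*Lower bound.* Put $\tau=\sqrt\kappa\,t$, and let $\mu,\omega$ be as in (4.8). The unit vector $\mathbf e=a_k/\sqrt{v_k}$ is orthogonal to $\mathcal U_k$. Take $R=I$ and
$$
g=\mu\mathbf e+\sqrt{\kappa-1}\,(I-\Pi_k-\mathbf e\mathbf e^\top)\zeta,\qquad\zeta\sim\mathcal N(0,I_n).
$$
Then $\Delta(k)=0$ and $\vartheta=\mu\sqrt{v_k}$. Let $Q_1$ be the resulting mixture law of $y$, let $Q_0=\mathcal N(0,\kappa I)$, and put $Z=dQ_1/dQ_0$.

The ratio $Z$ factorizes over the coordinate $\mathbf e^\top y$ and the $\nu_k$ coordinates in $\mathcal U_k$. Let $E=\{\mathbf e^\top y\le\tau\}$, and let $\phi_\kappa$ be the density of $\mathcal N(0,\kappa)$. Then
$$
\mathbb E_{Q_0}[Z^2\,\mathbb I(E)]=\Big(1+\frac{(\kappa-1)^2}{2\kappa-1}\Big)^{\nu_k/2}\int_{-\infty}^\tau\frac{\phi(z-\mu)^2}{\phi_\kappa(z)}\,dz .
$$
The first factor is bounded, because $\nu_k\delta^2=O(1)$. The integrand is log-concave, and its logarithmic derivative at $\tau$ equals $\tau/\kappa-2\omega$, which eventually exceeds $\tau/2$. Consequently
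$$
\mathbb E_{Q_0}[Z^2\,\mathbb I(E)]\le C\tau^{-1}e^{t^2/2}\phi(\omega)^2\le C\lambda\,\phi(\omega)^2 .
$$

Let $\mathcal Q_K(\hat\vartheta,\mathcal S)\le A_0$ and $U=\hat\vartheta/\sqrt{v_k}$. Then $\mathbb E_{Q_0}U^2\le A_0\kappa/\lambda$. The Cauchy–Schwarz inequality gives $\mathbb E_{Q_1}[|U|\,\mathbb I(E)]\le C\phi(\omega)$. Using (4.8), we conclude that
$$
\mathcal Q_k(\hat\vartheta,\mathcal S)\ge\mathbb E_{Q_1}(U-\mu)^2\ge\mu^2\Phi(\omega)-2C\mu\phi(\omega)\ge H(\tau)-4C .
$$
This proves (4.10).

Apply (4.10) also with $\delta=0$ and subtract. By (4.9), the difference equals $(1+o(1))(\kappa-1)t^2+O(1)$, which is (3.5). In particular it is bounded when $\delta=O(1/\Lambda)$.

Finally, suppose that $\delta\Lambda\to\infty$ along a subsequence. The set $\mathcal S$ contains $\{sI:|s-1|\le\delta'\}$ with $\delta'=\min\{\delta,\Lambda^{-1/2}\}$, and $V_k$ is nondecreasing in the set. Since $\delta'\Lambda\to\infty$, (3.5) shows that the difference is unbounded. ∎
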